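\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\widehat{T}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\proc}[1]{\textup{\textsc{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\title{Noisy Search in Every Tree, and in Graphs Beyond Noise One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
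\maketitle

\begin{abstract}
We study the search for a hidden vertex with queries that point towards it, when each reply is corrupted independently with probability $p=\frac12-\eps$.
About $\log_2 n/I(p)$ queries are known to suffice in any connected $n$-vertex graph, where $I(p)=\Theta(\eps^2)$ is the capacity of the binary symmetric channel.
We determine the query complexity of \emph{every individual tree} up to an absolute constant factor, for all $0<p<\frac12$ and all failure probabilities $\delta\le\frac14$, both in the worst case and in expectation.
The answer is given by a one-line recursion, and it can be far below the capacity bound.
For instance, at $\delta=\frac14$ a complete binary tree needs $\Theta(\log n\log\eps^{-1}+\eps^{-2})$ queries.
For arbitrary connected graphs and $\frac14\le p<\frac12$, we replace $n$ by $2+n\eps^2$ in the best known worst-case bound, and show that the new leading term is optimal on paths.
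Finally, search remains possible after the capacity has vanished.
For every fixed $p<\frac23$, in any connected graph, $\bigo(n)$ queries narrow the target down to two vertices with probability $\frac34$.
When corrupted replies are arbitrary, the threshold $\frac23$ is sharp, and we determine the complexity of this task on every tree for $\frac12\le p<\frac23$, up to factors depending on $p$.
\end{abstract}

\textbf{Keywords:} Searching in Trees, Noisy Queries, Query Complexity, List Decoding

\section{Introduction}

\subsection{Problem statement}

A connected graph $G$ on $n\ge2$ vertices is given, and one of its vertices is an unknown \emph{target}.
A \emph{strategy} adaptively queries vertices.
If the queried vertex $q$ is the target, the correct reply is \emph{yes}.
Otherwise, a correct reply is any neighbor of $q$ on a shortest path to the target.
Each query is \emph{corrupted} independently with probability $p$, and uncorrupted queries receive correct replies.
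All remaining choices are made by an adversary, who knows the target, the history, and whether the current query is corrupted.

Two conventions are in use.
A \emph{strict} adversary must answer a corrupted query incorrectly~\cite{DLU}, while a \emph{free} adversary may answer it with \emph{yes} or with any neighbor of $q$~\cite{EKS}.
All our upper bounds hold against the free adversary.
For $p\le\frac12$, all our lower bounds hold against the strict one.

A strategy has to succeed with probability at least $1-\delta$ for every target and adversary.
The \emph{worst-case} and \emph{expected query complexity} of $G$ are the least possible bounds on its number of queries and on its expected number of queries.
We write $\eps=\frac12-p$ and $I(p)=1+p\log_2p+(1-p)\log_2(1-p)=\Theta(\eps^2)$.

Without noise, $\log_2n$ queries suffice in every graph~\cite{EKS}, and for trees much more is known: the complexity of each tree is given by its vertex ranking number~\cite{IRV,OP,Sch}.
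With noise, the first of these results has a counterpart.
Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU} give the worst-case bound
\begin{equation}\label{eq:known}
\frac1{I(p)}\Big(\log_2n+\bigo\big(\sqrt{\log n\log\delta^{-1}}\big)+\bigo(\log\delta^{-1})\Big)
\end{equation}
for all $p<\frac12$, both for graphs and for sorted arrays.
They also point out that the two models cannot be compared directly, since a vertex of a path has three possible replies and a comparison has two.
This raises the question of whether $1/I(p)$, a quantity that belongs to two-valued replies, is the true price of noise in a graph.
We determine the true price for every tree and for the hardest graphs of each size.

\subsection{Overview of our results}

Root a tree $T$ arbitrarily, and give each of its vertices one additional child, which stands for the reply \emph{yes}.
Denote the resulting rooted tree by $\hT$.

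\begin{definition}\label{def:value}
Let $R\ge4$.
The \emph{value} $c(v)$ of a node of $\hT$ with at most one child is $0$.
If $v$ has at least two children, and $c_1\ge c_2$ are the two largest of their values, then $c(v)$ is the unique solution of
\begin{equation}\label{eq:rec}
e^{-(c(v)-c_1)}+e^{-(c(v)-c_2)/R}=1.
\end{equation}
We write $c_R(T)$ for the value of the root.
\end{definition}

Thus $c_R(T)$ is obtained in one bottom-up pass.
Our main result is that it characterizes noisy search in $T$.

\begin{theorem}\label{thm:tree}
Let $T$ be any tree with at least two vertices, $0<p<\frac12$, $0<\delta\le\frac14$ and $R=\eps^{-2}$.
The worst-case and the expected query complexity of $T$ are both
$$\Theta\left(c_R(T)+R\left\lceil\frac{\log\delta^{-1}}{\log p^{-1}}\right\rceil\right),$$
with absolute constants.
The upper bound is attained by a deterministic strategy, and the lower bound holds for randomized ones.
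\end{theorem}

\begin{corollary}\label{cor:examples}
Let $\frac14\le p<\frac12$ and $0<\delta\le\frac14$.
Both query complexities are
\begin{itemize}\setlength\itemsep{0em}
\item $\bigo(D\log\eps^{-1}+\eps^{-2}\log\delta^{-1})$ for every tree of diameter $D$,
\item $\Theta(h\log\eps^{-1}+\eps^{-2}\log\delta^{-1})$ for the complete $d$-ary tree of height $h\ge1$, for any $d\ge2$,
\item $\Theta(\eps^{-2}\log(2+n\eps^2)+\eps^{-2}\log\delta^{-1})$ for the path on $n$ vertices.
\end{itemize}
\end{corollary}

So one level of a complete binary tree costs $\Theta(\log\eps^{-1})$ queries, whereas~\eqref{eq:known} pays $\Theta(\eps^{-2})$ for it.
The last item suggests that $n$ is not the right parameter even for the hardest graphs.
The next theorem confirms this, with the sharp leading constant.

\begin{theorem}\label{thm:graph}
Let $\frac14\le p<\frac12$, $0<\delta\le\frac14$ and $m=2+n\eps^2$.
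The worst-case query complexity of every connected $n$-vertex graph is at most
$$\frac1{I(p)}\Big(\log_2m+\bigo\big(\sqrt{\log m\log\delta^{-1}}\big)+\bigo(\log\delta^{-1})\Big).$$
For the $n$-vertex path it is at least $\frac1{I(p)}\big(\log_2m-\bigo(\sqrt{\log m})\big)$.
\end{theorem}

Once $\eps\le n^{-1/2}$, every graph is therefore as easy as a single edge, up to a constant factor.
The reason is that only one binary decision becomes impossible at $p=\frac12$.
To make this precise, let \emph{pair search} be the task of returning at most two vertices, one of which is the target.
For a rooted tree $T$, let $R^*(T)$ be the least power of two $R\ge4$ such that $c_R(T)\le20R$.

\begin{theorem}\label{thm:beyond}
Consider the free adversary.
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] If $p\le\frac23-\eta$ with $\eta>0$, and $0<\delta\le\frac14$, then pair search in any connected $n$-vertex graph takes $\bigo(n\eta^{-2}\log\delta^{-1})$ queries in the worst case.
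\item[(b)] For fixed $\frac12\le p<\frac23$ and $\delta=\frac14$, both query complexities of pair search in any tree $T$ with $n\ge3$ are $\Theta(R^*(T))$, with constants depending only on $p$.
This is $\Theta(n)$ for a path, and $\Theta(h\log h)$ for a complete $d$-ary tree of height $h$, where $d,h\ge2$.
\item[(c)] If $p\ge\frac12$, no strategy can distinguish two adjacent vertices of a tree.
If $p\ge\frac23$, no strategy can distinguish among the $n-2$ inner vertices of a path.
\end{enumerate}
\end{theorem}

Table~\ref{tab:res} illustrates the results.
We do not optimize the constants in Theorems~\ref{thm:tree} and~\ref{thm:beyond}, and we do not characterize individual graphs other than trees.

\begin{table}[htb]
\caption{Worst-case query complexity for $\delta=\frac14$. The last row refers to pair search.}
\label{tab:res}
\centering\small
\begin{tabular}{lccc}
\toprule
\emph{Noise} & \emph{Any tree $T$} & \emph{Complete binary tree} & \emph{Hardest graph}\\
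\midrule
$\frac14\le p<\frac12$ & $\Theta(c_{\eps^{-2}}(T)+\eps^{-2})$ & $\Theta(\log n\log\eps^{-1}+\eps^{-2})$ & $\Theta(\eps^{-2}\log(2+n\eps^2))$\\[3pt]
fixed $\frac12\le p<\frac23$ & $\Theta(R^*(T))$ & $\Theta(\log n\log\log n)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with previous works}

\subsubsection{Searching in trees}
Onak and Parys~\cite{OP} find an optimal noiseless strategy for a given tree in linear time; the equivalent ranking problem was solved in~\cite{IRV,Sch}.
Theorem~\ref{thm:tree} is a noisy analogue of that characterization, with a constant factor in place of exact optimality.
We know of no earlier result that determines, tree by tree, how the complexity depends on $p$.
Only two children of each node matter in~\eqref{eq:rec}.
A noiseless precedent for this is the theorem of Czerwi\'nski, Nadara and Pilipczuk~\cite{CNP} that every tree has a subcubic subtree of comparable treedepth.

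\subsubsection{Upper bounds for graphs}
The leading term $\log_2n/I(p)$ is due to Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS}.
The lower order terms were improved in~\cite{DTUW} and then in~\cite{DLU}.
For fixed $p$ and $n\to\infty$ this leading term is optimal on paths, and Theorem~\ref{thm:graph} agrees with it.
The gain in the leading term appears when $\eps$ is polynomially small in $n$.
Our proof uses the weight invariant of~\cite{DLU} to stop their algorithm early.

\subsubsection{Lower bounds}
For sorted arrays, about $(1-\delta)\log_2n/I(p)$ queries are necessary at every noise level~\cite{BH}.
Hence, for constant $\delta$ and $\eps\le n^{-1/2}$, Theorem~\ref{thm:graph} separates arrays from all graphs by a factor of $\Omega(\log n)$.
It is remarked in~\cite[Section~3]{EKS} that nothing useful can be learned, even on a path, when at least half of the replies are corrupted.
This is true of two-valued comparisons.
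By Theorem~\ref{thm:beyond}, for vertex queries it becomes true only at $p=\frac23$.

\subsection{Overview of the techniques}

Deciding between two incompatible hypotheses takes about $R=\eps^{-2}$ queries.
Discarding one of \emph{three} takes $\bigo(1)$ queries, since one of them is supported by at most a third of the replies, while the true one is supported by about a half.
Our algorithms balance these two operations.

This also motivates~\eqref{eq:rec}.
Suppose that we spend $t$ queries at a node looking for signs that the target lies in a side branch, and then continue to the hardest child.
The side branch is overlooked with probability about $e^{-t}$, and noticing such a mistake costs about $R$ queries.
The two outcomes cost $c_1+t$ and roughly $c_2+Re^{-t}$.
Equation~\eqref{eq:rec} equalizes them, with $e^{-t}$ replaced by $-\ln(1-e^{-t})$.

The main difficulty in the upper bound is that up to $R$ cheap decisions are made between two expensive ones, and we cannot afford to make each of them reliable.
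We let hypotheses bet on the replies and carry their capital from one decision to the next.
Any three of them lose capital in total, which bounds the number of queries.
The true one gains on average, so it is at risk mainly when it is created.

In the lower bound, the adversary follows hardest children and turns aside at rare random places.
It hides each turn for as long as the noise permits, and imitates such turns everywhere else in the tree.
The replies are then within divergence $\bigo(\eps^2)$ per query of an experiment in which all nodes behave independently.
In that experiment the success probability can be estimated directly.

\subsection{Other related work}

For noisy search in arrays see~\cite{BH,BZ,FRPU,GP,GX}.
Boczkowski et al.~\cite{BFKR} search trees in a different model, where repeating a query returns the same reply.
Deligkas et al.~\cite{DMS} study graphs with several targets.
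We borrow the backtracking walk of Feige et al.~\cite{FRPU}, and our principal children are a variant of heavy paths~\cite{ST}.
The betting procedure is a sequential test in the spirit of Wald~\cite{Wald}.
Letting an incumbent accumulate a budget against successive challengers is an idea used by Assadi and Wang~\cite{AW} for finding the best coin in a stream.

\section{Preliminaries}

\paragraph*{Trees and their values}
The inner nodes of $\hT$ are the vertices of $T$, and the leaves of $\hT$ correspond to the possible targets.
We denote the leaf of the target by $x$.
A reply at $v$ is a neighbor of $v$ in $\hT$, and the correct one leads towards $x$.
A node is \emph{below} $v$ if it belongs to the subtree rooted at $v$, including $v$ itself.
The lowest common ancestor of $u$ and $v$ is $u\wedge v$.

At each inner node, order the children by non-increasing value.
The first one is the \emph{principal} child, and the next one, if it exists, is the \emph{second} child.
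For a node with at least two children put
$$t(v)=c(v)-c_1,\qquad g(v)=c(v)-c_2,\qquad\text{so that}\qquad e^{-t(v)}+e^{-g(v)/R}=1.$$
A node with one child is a leaf of $T$, and for it we put $t(v)=0$.
For every node let $a(v)=e^{c(v)/R}\ge1$.
Both $c$ and $a$ are non-increasing along downward paths.
Let $\tau$ be the solution of $e^{-\tau}+e^{-\tau/R}=1$.

\begin{lemma}\label{lem:values}
We have $\frac12\ln R\le\tau\le\ln(R+1)$.
For a node $v$ with at least two children:
\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] $0<t(v)\le\tau\le g(v)$;
\item[(ii)] $e^{-t(v)}\le g(v)/R$ and $t(v)\ge e^{-g(v)/R}$;
\item[(iii)] $a(v)-a(u')\ge a(u)/(2R)$ for any two distinct children $u,u'$ of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\ge0$ we have $1-e^{-z}\le z$ and, by concavity, $1-e^{-z/R}\ge(1-e^{-z})/R$.
Applied to $e^{-\tau}=1-e^{-\tau/R}$, these give $R\le\tau e^\tau\le e^{2\tau}$ and $e^\tau\le R+1$.
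Since $t(v)\le g(v)$, either of $t(v)>\tau$ and $g(v)<\tau$ would contradict~\eqref{eq:rec}, which proves (i).
Item (ii) follows from~\eqref{eq:rec} and $1-e^{-z}\le z$.
If $u'$ is principal, then
$$a(v)-a(u')=a(v)(1-e^{-t(v)/R})\ge\frac{a(v)(1-e^{-t(v)})}R=\frac{a(v)e^{-g(v)/R}}R\ge\frac{a(u)}R.$$
Otherwise $a(v)-a(u')\ge a(v)(1-e^{-\tau/R})=a(v)e^{-\tau}\ge a(u)/(R+1)$.
\end{proof}

\paragraph*{Matches}
The following procedure is used in both trees and graphs.
Let $p\le\frac23-\eta$ with $\eta>0$, and put $\theta=\frac13+\frac\eta2$ and $\lambda=4\eta$.
A match at a vertex $q$ involves at least two \emph{players}.
Each of them has a nonnegative capital and \emph{backs} a set of replies at $q$.
These sets are pairwise disjoint.

\begin{mdframed}
\begin{algo}[Match at $q$ with stake $b\ge1$]\label{alg:match}
Add $b$ to the capital of every player.
While there are at least three players:
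\begin{enumerate}\setlength\itemsep{0em}
\item Query $q$. Every player pays $\theta$, and the player backing the reply, if any, receives $1$.
\item Eliminate the players with capital at most $0$ one by one, stopping if only two players remain.
\end{enumerate}
The two \emph{survivors} keep their capital, except that a negative capital is raised to $0$.
\end{algo}
\end{mdframed}

A \emph{series} is a sequence of matches, with no other queries in between, in which only the survivors of one match can bring capital to the next.
All other players start with capital $0$.

\begin{lemma}\label{lem:cost}
Whatever the replies are, a series with stakes $b_1,\dots,b_j$ makes at most $\frac4\eta\sum_ib_i$ queries.
\end{lemma}
\begin{proof}
In each query any three players lose at least $3\theta-1=\frac32\eta$ in total, so every match ends.
Consider a match with stake $b$ and $\ell$ queries.
Let $\kappa$ be the total capital brought to it, and $\kappa'$ the total capital of its survivors.
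We claim that $\frac32\eta\ell\le\kappa-\kappa'+6b$.
With two players this is clear.
Otherwise take the survivors and the player eliminated last.
Together they have at most $\kappa+3b$ before the first query.
Each has positive capital before the last query, and hence more than $-1$ after it, so at that moment they have at least $\kappa'-3$ together.
The claim follows from $b\ge1$.
Summing it over the series proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ruin}
Suppose that a player takes part in a match with stake $b$.
Conditioned on the target and the history before this match, the probability that the player is eliminated during the rest of the series, having backed all correct replies from this match until its elimination, is at most $e^{-\lambda b}$.
\end{lemma}
\begin{proof}
Let $X_i$ indicate that the $i$-th subsequent query is uncorrupted.
As long as the player backs all correct replies, its capital after $j$ queries is at least $b+Z_j$, where $Z_j=\sum_{i\le j}(X_i-\theta)$.
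We have $\E X_i-\theta\ge\eta/2$, so Hoeffding's lemma~\cite{Hoe} gives $\E e^{-\lambda(X_i-\theta)}\le e^{-\lambda\eta/2+\lambda^2/8}=1$.
Thus $e^{-\lambda Z_j}$ is a nonnegative supermartingale starting at $1$, and it reaches $e^{\lambda b}$ with probability at most $e^{-\lambda b}$.
\end{proof}

\paragraph*{Information inequalities}
We write $\KL$ for relative entropy in nats, and $\kl(\alpha,\beta)$ for the relative entropy of two Bernoulli distributions.
Besides the chain rule, we use the standard bounds
\begin{equation}\label{eq:kl}
\kl(\alpha,\beta)\le\frac{(\alpha-\beta)^2}{\beta(1-\beta)},\qquad
\KL(\PP\,\|\,\PP_0)\ge\kl(\PP(E),\PP_0(E))\ge\PP(E)\ln\frac1{\PP_0(E)}-\ln2,
\end{equation}
where $E$ is any event.

\section{Tree Searching Algorithm}

Let $K$ be a large integer constant, fixed later.
We begin with two procedures that work for any $R\ge4$ and any $p\le\frac23-\eta$.
The constants in their analysis depend on $K$ and $\eta$.
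In both, players are placed at nodes of $\hT$, and in a match at $q$ each player backs the neighbor of $q$ that leads towards it.

\begin{mdframed}
\begin{algo}[\proc{Select}$(Y)$, for a nonempty set $Y$ of leaves]\label{alg:select}
If $|Y|\le2$, return $Y$.
Otherwise list $Y$ in depth-first order as $y_1,y_2,\dots$, and start with players at $y_1$ and $y_2$.
For $i=3,\dots,|Y|$, add a player at $y_i$ and play a match with stake $K$ at the node where the paths between the three players meet.
Return the last two survivors.
\end{algo}
\end{mdframed}

Call $y\in Y$ \emph{closest} if it maximizes the depth of $x\wedge y$ over $Y$.

\begin{lemma}\label{lem:select}
\proc{Select}$(Y)$ makes $\bigo(|Y|)$ queries.
With probability at least $1-2e^{-\lambda K}$, one of the returned leaves is closest.
\end{lemma}
\begin{proof}
The query bound follows from Lemma~\ref{lem:cost}.
Let $z$ be the deepest node on the path from the root to $x$ with a leaf of $Y$ below it.
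The closest leaves are those below $z$, so they form an interval $y_\alpha,\dots,y_\beta$.

If a match has at least two closest players, one of them survives.
If it has exactly one, then the path between the other two avoids the subtree of $z$, and so does the queried node.
The closest player then backs the correct reply.

As long as a closest player remains, the matches introducing $y_{\alpha+1},\dots,y_\beta$ have at least two of them.
No closest player enters later.
Thus the matches with exactly one closest player form at most two stretches: the match introducing $y_\alpha$, and a final stretch, which starts at the first such match with $i>\beta$.
Within each stretch the closest player does not change.
Apply Lemma~\ref{lem:ruin} at the start of each.
\end{proof}

The second procedure descends from a node $u$ until the value has dropped by $20R$.
Let
$$U(u)=\{v\text{ below }u:\ c(v)\ge c(u)-20R\}.$$
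This is a subtree rooted at $u$, and it may have exponentially many leaves in terms of $R$, or more.
A \emph{fork} is a node with at least two children in $U(u)$.

\begin{mdframed}
\begin{algo}[\proc{Explore}$(u)$]\label{alg:explore}
Start with one player at $u$.
While there is a player, pick one whose node $v$ has the largest value, mark $v$ as \emph{visited}, and proceed as follows.
\begin{enumerate}\setlength\itemsep{0em}
\item If $v$ has no child in $U(u)$, remove the player. Otherwise move it, with its capital, to the principal child of $v$.
\item If $v$ is a fork, create a player at each of its other children in $U(u)$, and let all players play a match at $v$ with stake $K+t(v)/\lambda$.
\end{enumerate}
Return the set of leaves of $\hT$ reached from visited nodes by following principal children.
\end{algo}
\end{mdframed}

There are at most two players between iterations, and no player is ever below another.
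Hence the players in a match at $v$ back distinct neighbors of $v$, as required.

\begin{lemma}\label{lem:explore}
\proc{Explore}$(u)$ always makes $\bigo(R)$ queries and returns $\bigo(R)$ leaves.
Suppose that $x$ is below $u$, and let $z$ be the last node of $U(u)$ on the path from $u$ to $x$.
With probability at least $1-21e^{-\lambda K}$, some returned leaf is below $z$.
\end{lemma}
\begin{proof}
To each visited fork $v$ assign the interval $J(v)=(c(v)-t(v),c(v)]$, which is contained in $[c(u)-20R,c(u)]$.
We claim that any real number $s$ lies in at most two of these intervals.
If $s\in J(v)$, then $s\le c(v)<s+\tau$ by Lemma~\ref{lem:values}(i).
Nodes are visited in non-increasing order of value.
Consider the first moment when a node of value less than $s+\tau$ is picked.
A player created at a child of a fork $v$ from then on starts at value at most $c(v)-g(v)<s$, so it never contributes an interval containing $s$.
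At most two players exist at that moment.
Each moves along principal children, so its intervals are disjoint.
This proves the claim, and therefore
$$\sum_{\text{visited forks }v}t(v)\le40R.$$
A fork has $g(v)\le20R$, so $t(v)\ge e^{-20}$ by Lemma~\ref{lem:values}(ii).
Thus $\bigo(R)$ forks are visited, the stakes sum to $\bigo(R)$, and Lemma~\ref{lem:cost} bounds the number of queries.
All nodes visited by one player yield the same leaf, and a player that visits a node is either the initial one or a survivor of a match.
So $\bigo(R)$ leaves are returned.

Now let $v_1,\dots,v_j$ be the nodes at which the path from $u$ to $z$ continues to a non-principal child.
They are forks, and $\sum_ig(v_i)\le c(u)-c(z)\le20R$.
Follow the player on this path: first the initial player, then the one created on the path when $v_1$ is visited, and so on, until $z$ is visited.
The leaf $x$ is below the followed player and the queried node is not, so this player backs the correct reply.
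If no player is eliminated while being followed, then $z$ is visited and a leaf below $z$ is returned.
Apply Lemma~\ref{lem:ruin} at the first match of each followed player.
By Lemma~\ref{lem:values}(ii), the failure probability is at most
$$e^{-\lambda K}\Big(1+\sum_ie^{-t(v_i)}\Big)\le e^{-\lambda K}\Big(1+\sum_i\frac{g(v_i)}R\Big)\le21e^{-\lambda K}.\qedhere$$
\end{proof}

\subsection{Halving the search space}

For the rest of this section let $p<\frac12$, $\eta=\frac16$ and $R=\eps^{-2}$.
We need two more simple procedures.

\proc{Test}$(w)$ decides whether $x$ is below $w$.
For the root it accepts at once.
Otherwise it queries the parent of $w$ exactly $\lceil KR\rceil$ times, and accepts if more than half of the replies equal $w$.
By Hoeffding's inequality it errs with probability at most $e^{-2K}$.

\proc{Best}$(Y)$ calls \proc{Select}$(Y)$.
If it obtains one leaf, it returns that leaf.
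If it obtains two leaves $y,y'$, it tests the child of $y\wedge y'$ leading to $y$, and returns $y$ on acceptance and $y'$ otherwise.
If neither call fails, the result is a closest leaf of $Y$.

A \emph{state} is a pair $(y,S)$, where $y$ is a leaf and $S$ is a nonempty set of consecutive nodes on the path from the root to $y$.
Let $\spn(S)=\max_{v\in S}a(v)-\min_{v\in S}a(v)$.
The state is \emph{true} if $x\wedge y\in S$, and \emph{false} otherwise.
If $x\ne y$, its \emph{exit} is the child $u$ of $x\wedge y$ that leads to $x$, and its \emph{size} is $\max\{\spn(S),a(u)\}$.
If $x=y$, there is no exit and the size is $\spn(S)$.
The exit and the size depend on $x$ and are used only in the analysis.
Note that a state of size less than $1$ has $y=x$.

\begin{mdframed}
\begin{algo}[\proc{Refine}$(y,S)$]\label{alg:refine}
\leavevmode
\begin{enumerate}\setlength\itemsep{0em}
\item Let $B$ consist of the nodes $u$ off the path from the root to $y$ that have a parent in $S$ and satisfy $a(u)>\spn(S)/2$.
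Query $K$ times each node that has a child in $B$, and let $B'$ be the set of nodes of $B$ that occur as replies.
\item If $B'\ne\emptyset$, choose one leaf below each node of $B'$ and apply \proc{Best} to these leaves.
Let $u\in B'$ be the node whose leaf is returned.
If \proc{Test}$(u)$ accepts, set $y\leftarrow\proc{Best}(\proc{Explore}(u))$ and let $S$ be the path from $u$ to the new $y$.
\item If $\spn(S)>0$, split $S$ into the upper part, where $a$ exceeds the midpoint of its range on $S$, and the remaining lower part.
Apply \proc{Test} to the top node of the lower part.
Replace $S$ by the lower part on acceptance, and by the upper part otherwise.
\item Return $(y,S)$.
\end{enumerate}
\end{algo}
\end{mdframed}

\begin{lemma}\label{lem:refine}
If $K$ is a sufficiently large absolute constant, then \proc{Refine} has the following properties.
\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] It always makes $\bigo(R)$ queries.
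\item[(ii)] Whenever the output is true, the input is true and its size is at least that of the output.
\item[(iii)] If the input is true, then with probability at least $\frac{63}{64}$ the output is true and has at most half the size of the input.
This always happens if no query is corrupted.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $v\in S$ has a child in $B$ and is not the bottom node of $S$.
By Lemma~\ref{lem:values}(iii), the function $a$ drops by more than $\spn(S)/(4R)$ from $v$ to the next node of $S$.
These drops sum to at most $\spn(S)$.
So at most $4R+1$ nodes are queried in step~1, and $|B'|=\bigo(R)$.
The rest follows from Lemmas~\ref{lem:select} and~\ref{lem:explore}.

(ii) Step~3 only shrinks $S$.
If step~2 changes the state and the new state is true, then $x$ is below $u$.
Hence the old state is true and $u$ is its exit.
The new size is at most $a(u)$, because the new set $S$ and the new exit lie below $u$.

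(iii) Assume that all calls to \proc{Test}, \proc{Select} and \proc{Explore} succeed, and that the exit belongs to $B'$ if it belongs to $B$.
The last assumption fails with probability at most $2^{-K}$.
There are boundedly many calls, so for large $K$ all assumptions hold with probability at least $\frac{63}{64}$.
None of them can fail without a corrupted query.

Suppose first that there is no exit in $B$.
Then $x$ is below no node of $B$, and step~2 changes nothing.
The exit, if it exists, has $a$-value at most $\spn(S)/2$.
Step~3 keeps the part containing $x\wedge y$ and at least halves the span, so it at least halves the size.

Suppose now that the exit is in $B$.
No node of $B$ is below another, so the leaf chosen below the exit is the only closest one.
Thus $u$ is the exit, and the input has size at least $a(u)$.
Let $z$ be as in Lemma~\ref{lem:explore}.
The new leaf $y$ is below $z$.
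Hence the new state is true, and its exit, if any, is strictly below $z$ on the path to $x$.
That exit is outside $U(u)$, so its $a$-value is less than $e^{-20}a(u)$.
The new span is at most $a(u)$, and step~3 reduces it to at most $a(u)/2$ while keeping the state true.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree} (The upper bound)}

A state $(y,S)$ is true exactly when $x$ is below the top node of $S$ and is not below the node that follows $S$ on the way to $y$, if there is one.
So a state can be \emph{checked} by at most two calls to \proc{Test}.

\begin{mdframed}
\begin{algo}[Tree search with $M$ iterations]\label{alg:main}
Initialize a stack with the state formed by an arbitrary leaf and the whole path to it from the root.
In each iteration, check the top state.
If the check rejects, pop it.
Otherwise push the result of \proc{Refine} applied to it.
After $M$ iterations return the leaf that occurs most often among the states on the stack.
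\end{algo}
\end{mdframed}

The initial state is true and passes its check without any query.
Its size is at most $2^H$, where $H=c_R(T)/(R\ln2)$.
Call an iteration \emph{good} if it pops a false state, or if it pushes onto a true state another true state of at most half its size.
Call it \emph{bad} otherwise.
By Lemma~\ref{lem:refine}, for large $K$ an iteration makes at most $C_0R$ queries, with $C_0$ absolute.
Conditioned on the past, it is bad with probability at most
$$\beta=\min\{\tfrac1{32},\,C_0Rp\}.$$

Let $M\ge8H+8$, and suppose that the number $b$ of bad iterations is at most $M/4$.
Let $A$ be the number of states on the stack that were pushed by good iterations, and $F$ the number of false states on it.
A good iteration increases $A-F$ by one, and a bad one decreases it by at most one.
So at the end $A\ge M-2b$.

By Lemma~\ref{lem:refine}(ii), the true states form the bottom part of the stack, and their sizes do not increase towards the top.
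The $j$-th lowest state pushed by a good iteration thus has size at most $2^{H-j}$, and for $j>H$ its leaf is $x$.
At least $M-2b-H$ states therefore have leaf $x$, and at most $H+b+1$ do not.
The first number is larger, so the algorithm returns $x$.

By a union bound over sets of iterations, $b>M/4$ has probability at most $2^M\beta^{M/4}=(16\beta)^{M/4}$.
We have $16\beta\le\frac12$ for all $p$, and $16\beta\le256C_0p$ for $p\le\frac14$.
Hence $16\beta\le p^\gamma$ for an absolute constant $\gamma>0$, and $M=\bigo(H+\lceil\log\delta^{-1}/\log p^{-1}\rceil)$ iterations give failure probability at most $\delta$.
They use $\bigo(RM)$ queries, which is the claimed bound.\qed

\section{Lower Bound for Trees}

The following lemma also covers pair search and $p=\frac12$, which we need for Theorem~\ref{thm:beyond}.

\begin{lemma}\label{lem:lower}
Let $R\ge4$, $0<p\le\frac12$ and $\eps\le R^{-1/2}$.
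Suppose that a randomized strategy for pair search in $T$ makes at most $N$ queries, and succeeds with probability at least $\frac12$ for every target and every strict adversary.
Then $N\ge(c_R(T)-10R)/59$.
\end{lemma}
\begin{proof}
Let $r$ be the principal child of the root.
By Lemma~\ref{lem:values}, $c(r)\ge c_R(T)-R$.
For each inner node $v$ other than the root put
$$o_v=\frac{e^{t(v)/2}-1}R\le\frac{\sqrt{R+1}-1}R\le R^{-1/2}\le\frac12.$$
If $v$ has one child, then $o_v=0$.
Otherwise $e^{g(v)/R}-1=1/(e^{t(v)}-1)$ by~\eqref{eq:rec}, and therefore
\begin{equation}\label{eq:odds}
o_v\big(e^{g(v)/R}-1\big)=\frac1{R(e^{t(v)/2}+1)}\le\frac1{2R},
\qquad o_ve^{g(v)/R}\le\frac12+\frac1{2R}\le1.
\end{equation}
We run the strategy in two experiments.
Its random bits are regarded as part of the transcript.

\medskip\noindent\emph{The reference experiment $\PP_0$.}
Each inner node $v$ other than the root is \emph{switched} independently with odds $o_v$, that is, with probability $o_v/(1+o_v)$.
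A switched node points to its second child, and an unswitched node to its principal child.
The target $x$ is the leaf reached from $r$ by following these pointers.
A node is \emph{exposed} once a query to it has returned its second child.
Replies at these nodes have the following probabilities.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & parent & principal child & second child\\
\midrule
unswitched & $1/2$ & $1/2$ & $0$\\
switched, not yet exposed & $1/4$ & $1/4$ & $1/2$\\
exposed & $1/2$ & $0$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
The root returns $r$ or another fixed child, with probability $\frac12$ each.

The likelihood of a transcript factorizes over the nodes.
So, given the transcript, the nodes are still switched independently.
An exposed node is certainly switched.
An unexposed node that has been queried $n_v$ times is switched with odds $o_v2^{-n_v}$.

\medskip\noindent\emph{The success probability under $\PP_0$.}
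Let $W$ be the product of $e^{g(v)/R}$ over all exposed nodes.
Given the transcript so far, a query to an unexposed node $v$ exposes it with probability at most $o_v/2$.
By~\eqref{eq:odds}, each query multiplies $W$ in expectation by at most $1+\frac1{4R}$.
Thus $\E_0W\le e^{N/(4R)}$ at the end.

Fix the final transcript and a leaf $y$ that is reached from $r$ through principal and second children.
No other leaf can be the target.
The conditional probability that $x=y$ is a product with one factor for each step on the path from $r$ to $y$.
For a step from $v$ to its principal child, note that
$$o_v2^{-n_v}\ge\frac{e^{t(v)/2-n_v}-1}R\ge\frac{t(v)/2-n_v}R.$$
Since $\ln(1+z)\ge z/2$ on $[0,1]$, the factor is at most
$$\frac1{1+o_v2^{-n_v}}\le\exp\Big(-\frac{t(v)}{4R}+\frac{n_v}{2R}\Big).$$
For a step to the second child of an unexposed node $v$, the factor is at most $o_v\le e^{-g(v)/R}$.
For an exposed node it is $1$, which is $e^{-g(v)/R}$ times the contribution of $v$ to $W$.
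The numbers $t(v)$ for steps of the first kind and $g(v)$ for steps of the second kind sum to $c(r)$.
Consequently,
$$\PP_0(x=y\mid\text{transcript})\le W\exp\Big(-\frac{c(r)}{4R}+\frac N{2R}\Big).$$
Let $E$ be the event that the returned pair contains the target.
Taking expectations gives
\begin{equation}\label{eq:null}
\PP_0(E)\le2\exp\Big(\frac{3N-c(r)}{4R}\Big).
\end{equation}

\medskip\noindent\emph{The real experiment $\PP$.}
Let $s$ be the probability under $\PP_0$ that the next reply is correct, given $x$ and the transcript so far.
If the queried node $v$ is an ancestor of $x$, then $s=\frac12$.
Otherwise the correct reply is the parent of $v$.
Conditioning on $x$ fixes only the pointers of its ancestors, so it does not change the odds that $v$ is switched.
Hence $s=\frac12$ if $v$ is exposed, and $\frac12-\frac14o_v\le s\le\frac12$ if it is not.
In all cases $\frac12-\frac14R^{-1/2}\le s\le\frac12$.

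In the real experiment, $x$ has the same distribution as under $\PP_0$, and queries are corrupted with probability $p$.
On a corrupted query, the adversary samples from the distribution of the next reply under $\PP_0$, conditioned on $x$, on the transcript, and on the reply being incorrect.
This is a strict adversary, so $\PP(E)\ge\frac12$.

Given $x$ and the transcript, the two experiments differ only in the probability of the unique correct reply.
By~\eqref{eq:kl}, one query contributes relative entropy
$$\kl(1-p,s)\le\frac{(\frac54R^{-1/2})^2}{\frac38\cdot\frac58}\le\frac7R.$$
Apply the chain rule to the joint distribution of $x$ and the transcript, and use~\eqref{eq:kl} and~\eqref{eq:null}:
$$\frac{7N}R\ge\frac12\ln\frac1{\PP_0(E)}-\ln2\ge\frac{c(r)-3N}{8R}-\frac32\ln2.$$
This yields $59N\ge c(r)-9R\ge c_R(T)-10R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree} (The lower bound)}\label{sec:twopoint}

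Consider a strategy with failure probability at most $\delta\le\frac14$ and at most $Q$ expected queries.
If we stop it after $\lfloor4Q\rfloor$ queries, it still succeeds with probability at least $\frac12$, by Markov's inequality.
Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:first}
Q\ge(c_R(T)-10R)/236.
\end{equation}

Next, let the target be one of two adjacent vertices $v,v'$ of $T$.
At $v$ the adversary uses only the replies \emph{yes} and $v'$, and at $v'$ only \emph{yes} and $v$.
At any other vertex the correct reply is the same for both targets, and the adversary answers corrupted queries with \emph{yes}.
Each query contributes at most $\kl(1-p,p)$ to the relative entropy between the transcripts for the two targets.
The chain rule and~\eqref{eq:kl} give
$$Q\cdot\kl(1-p,p)\ge\kl(1-\delta,\delta)=\Omega(\log\delta^{-1}).$$
Here $\kl(1-p,p)=2\eps\ln\frac{1-p}p=\bigo(\eps^2\log p^{-1})$, because $\ln\frac{1-p}p\le8\eps$ for $p\ge\frac14$, and $\eps\ge\frac14$ for $p\le\frac14$.
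Hence $Q=\Omega(R\log\delta^{-1}/\log p^{-1})$.

For $p\ge\frac14$ this implies $Q=\Omega(R)$.
For $p<\frac14$ we have $R<16$, and the strategy must make a query with probability at least $\frac12$, so again $Q=\Omega(R)$.
Together with~\eqref{eq:first}, these bounds prove the lower bound on the expected complexity.
The worst-case complexity is at least as large, so Theorem~\ref{thm:tree} follows.\qed

\section{Graph Searching Algorithm}

In a general graph, three vertices need not have a common meeting point.
They can nevertheless play a match.

\begin{lemma}\label{lem:triple}
For any three distinct vertices of a connected graph, there is a vertex $q$ at which each reply is correct for at most one of the three.
\end{lemma}
\begin{proof}
We apply the median argument of~\cite{EKS} to three points.
Let $q$ minimize the sum of distances to them.
The reply \emph{yes} is correct for at most one.
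If a neighbor of $q$ were correct for two, moving to it would change the sum by at most $-1-1+1<0$.
\end{proof}

\begin{mdframed}
\begin{algo}[Pair search in a set $C$ of candidates]\label{alg:pair}
If $|C|\le2$, return $C$.
Otherwise start with two candidates as players and add the others one at a time.
After each addition, play a match with stake $\max\{1,\lambda^{-1}\ln\delta^{-1}\}$ at the vertex given by Lemma~\ref{lem:triple}.
Each player backs the replies that would be correct if it were the target.
Return the last two survivors.
\end{algo}
\end{mdframed}

\begin{lemma}\label{lem:pair}
Let $p\le\frac23-\eta$ and $\delta\le\frac14$.
Algorithm~\ref{alg:pair} makes $\bigo(|C|\eta^{-2}\log\delta^{-1})$ queries.
If the target is in $C$, it is among the returned vertices with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cost} to the whole series, and Lemma~\ref{lem:ruin} to the first match of the target.
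\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph} (The hardest graphs)}

We recall the algorithm of~\cite{DLU}.
All vertices start with weight $1$.
Each step queries a vertex $q$ that minimizes the weighted sum of distances, choosing a vertex with at least half of the total weight if there is one.
A vertex is \emph{compatible} with the reply if the reply would be correct for it.
There is one exception: if $q$ has at least half of the weight and the reply is not \emph{yes}, then all vertices other than $q$ are compatible.
The weights of compatible vertices are multiplied by $2(1-p)$, and the other weights by $2p$.

\begin{proposition}[{\cite[Lemma~4.5]{DLU}}]\label{prop:dlu}
For $0<p<\frac12$, after any sequence of replies, the total weight of all vertices other than a heaviest one is at most $n$.
\end{proposition}

\paragraph*{The upper bound}
Run this algorithm for $N$ steps.
If $\ell$ queries are corrupted, the binary logarithm of the target's weight is at least
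$$NI(p)-(\ell-pN)\log_2\frac{1-p}p.$$
For $p\ge\frac14$ we have $\log_2\frac{1-p}p=\bigo(\eps)=\bigo(\sqrt{I(p)})$.
By Hoeffding's inequality, with probability at least $1-\delta/3$ the displayed quantity is at least $NI(p)-\bigo(\sqrt{NI(p)\log\delta^{-1}})$.
So for a suitable
$$N=\frac1{I(p)}\Big(\log_2m+\bigo\big(\sqrt{\log m\log\delta^{-1}}\big)+\bigo(\log\delta^{-1})\Big),$$
the target has weight at least $m$ with probability at least $1-\delta/3$.

Let $C$ be the set of vertices of weight at least $m$.
Proposition~\ref{prop:dlu} gives $|C|\le1+n/m\le1+\eps^{-2}$.
Apply Lemma~\ref{lem:pair} to $C$ with $\eta=\frac16$ and failure probability $\delta/3$.
If two vertices remain, query one of them $\bigo(\eps^{-2}\log\delta^{-1})$ times.
Return it if more than half of the replies are \emph{yes}, and return the other one otherwise.
This last decision errs with probability at most $\delta/3$.
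The last two stages take $\bigo(\eps^{-2}\log\delta^{-1})=\bigo(\log\delta^{-1})/I(p)$ queries, as required.

\paragraph*{The lower bound}
We may assume $n\ge3$.
Let the target be uniform among the $n-2$ inner vertices of the path.
The adversary answers a corrupted query with the wrong direction at an inner vertex other than the target, and with \emph{yes} at an endpoint.
Take a strategy with $N$ queries, regard its output as one more query, and put $L=NI(p)$.
With probability at least $\frac34$, the target is among these $N+1$ queries.

Compare this with the experiment in which every inner vertex returns a uniformly random direction, and the endpoints behave as before.
There the replies are independent of the target, so it is queried with probability at most $(N+1)/(n-2)$.

Consider the replies that precede the first query to the target.
The binary logarithm of their likelihood ratio is a partial sum of at most $N$ i.i.d.\ variables, equal to $\log_2(2p)$ with probability $p$ and to $\log_2(2(1-p))$ otherwise.
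These have mean $I(p)$ and variance $\bigo(I(p))$.
By Kolmogorov's inequality, with probability at least $\frac34$ all the partial sums are at most $L+\bigo(\sqrt L)$.
Changing the measure on the intersection of the two events gives
$$\frac12\le2^{L+\bigo(\sqrt L)}\cdot\frac{N+1}{n-2}.$$
Since $N+1=\bigo((L+1)\eps^{-2})$, we get $\log_2m\le L+\bigo(\sqrt L+1)$, and so $L\ge\log_2m-\bigo(\sqrt{\log m})$.\qed

\subsection{Proof of Theorem~\ref{thm:beyond} (Noise beyond one half)}

Part (a) is Lemma~\ref{lem:pair} with all vertices as candidates.

For the upper bound in (b), let $R=R^*(T)$ and $\eta=\frac23-p$.
Run \proc{Explore} from the root and apply \proc{Select} to its output.
Since $c_R(T)\le20R$, the set $U(\text{root})$ is all of $\hT$, so $z=x$ in Lemma~\ref{lem:explore}.
If $x$ is among the leaves returned by \proc{Explore}, it is the only closest one.
By Lemmas~\ref{lem:select} and~\ref{lem:explore}, the final pair contains $x$ with probability at least $1-23e^{-\lambda K}$.
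This is at least $\frac34$ for a suitable $K$ depending on $p$, and $\bigo(R)$ queries are made.

For the lower bound, note that a free adversary with $p\ge\frac12$ can imitate a strict adversary with noise $\frac12$.
It answers a corrupted query incorrectly with probability $1/(2p)$ and correctly otherwise.
If $R^*(T)>4$, put $R=R^*(T)/2$, so that $c_R(T)>20R$.
Truncation as in Section~\ref{sec:twopoint} and Lemma~\ref{lem:lower} show that the expected number of queries is at least $10R/236$.
If $R^*(T)=4$, a constant lower bound suffices.
It holds because a pair chosen without queries misses a uniform target with probability at least $\frac13$, so a query must be made with probability at least $\frac14$.
The two examples are evaluated in Lemma~\ref{lem:examples}.

For (c), at noise $\frac12$ the adversary of Section~\ref{sec:twopoint} produces the same distribution of replies for two adjacent targets.
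If $p\ge\frac23$, a free adversary can make the three replies at each inner vertex of a path equally likely, and can answer correctly at the endpoints.
All inner targets then produce the same distribution of replies.\qed

\appendix

\section{Delegated Proofs}

Corollary~\ref{cor:examples} follows from Theorem~\ref{thm:tree}, the estimate $\tau=\Theta(\log R)$, and the next lemma.

\begin{lemma}\label{lem:examples}
Let $R\ge4$.
\begin{enumerate}\setlength\itemsep{0em}
\item[(i)] A rooted tree $T$ of height $h$ has $c_R(T)\le h\tau$. In particular, $R^*(T)$ is finite.
\item[(ii)] A complete $d$-ary tree $T$ of height $h$, with $d\ge2$, has $c_R(T)=h\tau$. If $h\ge2$, then $R^*(T)=\Theta(h\log h)$.
\item[(iii)] An $n$-vertex path $T$ rooted at an endpoint satisfies
$$1+\frac{n-1}{2R}\le e^{c_R(T)/R}\le2+\frac{2n}R,$$
and $R^*(T)=\Theta(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The leaves of $T$ have value $0$, and each node exceeds its principal child in value by $t(v)\le\tau$.
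Together with $\tau\le\ln(R+1)$ this gives (i).
In a complete tree every non-leaf vertex has $c_1=c_2$, so $t(v)=\tau$.
The inequality $h\tau\le20R$ first holds at $R=\Theta(h\log h)$, which gives (ii).

On the path, each of the $n-1$ non-leaf vertices $v$ has $c_2=0$.
By Lemma~\ref{lem:values}(iii), $a$ increases by at least $1/(2R)$ from its principal child to $v$.
This gives the lower bound.
Equation~\eqref{eq:rec} reads $e^{-t(v)}=1-1/a(v)$.
So if $a(v)\ge2$, then $t(v)\le2/a(v)$, and the increase is $a(v)(1-e^{-t(v)/R})\le2/R$.
This gives the upper bound.
The two bounds show that $e^{c_R(T)/R}\le e^{20}$ first holds at $R=\Theta(n)$.
\end{proof}

\end{document}
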